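# Characterizing Unbiased Exploration in Partial Label Learning with Sequential Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss for partial label learning is *probability ratio preserving* (PRP) if training on a sample does not change the ratios among the probabilities of its allowed outputs. Zombori et al. proved that, for a single softmax layer, every PRP loss that depends only on the allowed probabilities is a function of their Libra-loss. We remove the restriction on dependence and extend the theorem to autoregressive softmax regression of any length. For every label set, we give an explicit formula for all PRP losses, both for gradient steps and for gradient flow. We then determine exactly how much probability such a loss can move onto the allowed outputs, and generalize the Libra-loss so that it approaches this value from every initialization. The value can be exponentially small in the length. We also treat other normalization functions, update mechanisms and architectures.

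**Keywords:** partial label learning, disjunctive supervision, autoregressive models

## 1 Introduction

In *Partial Label Learning* (PLL), a training input comes with a set of allowed outputs that contains the true one. In *Disjunctive Supervision* the data look the same, but every allowed output counts as correct. In neither case does a sample give a reason to prefer one allowed output to another.

Zombori et al. (2024) showed that gradient descent on the negative log likelihood creates such a preference anyway. They proposed that an update should instead preserve the ratios of the allowed probabilities. For softmax regression with allowed set $Y$, this is achieved by their *Libra-loss*

$$
\mathcal L_{\rm Lib}(p,Y)=\log\Big(1-\sum_{i\in Y}p_i\Big)-\frac1{|Y|}\sum_{i\in Y}\log p_i .
$$

Their central theorem is a converse: a ratio-preserving loss that depends only on the allowed probabilities is a function of $\mathcal L_{\rm Lib}$.

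That theorem concerns a single softmax. In applications such as rule learning and theorem proving, outputs are sequences, and there is one softmax for each token generated. This changes the answer already at length two.

**Example 1 (Two tokens).** Consider words of length two over $\{0,1,2\}$, with separate logits for each prefix, trained by gradient flow. For $Y=\{00,11\}$, no nonconstant function of $p_{00}$ and $p_{11}$ preserves their ratio. A loss that also uses the disallowed probabilities can preserve it while driving $p_{00}+p_{11}$ to $1$. For $Y=\{00,01,11\}$ and a uniform initialization, no ratio-preserving loss takes the allowed probability above $3/4$, and there is one that approaches $3/4$.

**Contributions.**

- We characterize all ratio-preserving losses for autoregressive softmax regression, for every alphabet, length and label set, assuming only continuous differentiability (Theorem 5).
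- We identify those that depend only on the allowed probabilities (Theorem 6). The theorem of Zombori et al. is the case of length one.
- We give a closed formula for the ceiling on ratio-preserving training, and an explicit loss that approaches it from every initialization (Theorem 9).
- The arXiv version of Zombori et al. closes by asking about other normalization functions and update mechanisms. For one layer, we classify the coordinatewise choices that admit an analogue of the Libra-loss (Theorem 12). For sequences, we show that an obstruction remains under arbitrary prefixwise choices, a fixed learning rate, or shared weights (Theorems 13–15).

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 contains the characterization and its consequences. Section 5 varies the model and the optimizer, and Section 6 lists open issues. The proofs are in the appendices.

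## 2 Related work

**Partial label learning.** Standard losses average over the allowed labels or try to identify the true one (Jin and Ghahramani, 2002; Cour et al., 2011). Guu et al. (2017) reweight the allowed sequences to weaken the advantage of those that are already likely. The work closest to ours is Zombori et al. (2024), to whom the PRP property, acceptable-dependence and the Libra-loss are due. That paper and Zombori and Indruck (2025) apply the Libra-loss to sequence probabilities with good empirical results. We know of no earlier characterization beyond a single softmax layer.

**Diversity under binary rewards.** Sinha et al. (2026) analyze the drift of probability ratios for a softmax over complete outcomes. Conditioning a model on success, which is the natural end point of ratio-preserving training, is studied by Russo (2026) and Dymetman (2026). The latter attributes failure to reach it to misspecification. Our model can represent every positive distribution, so the obstruction here has a different cause.

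**Conservation laws.** Using Lie brackets to find the functions conserved by a family of vector fields is classical. Marcotte et al. (2023) use this method to find the conservation laws of gradient flows. We use it with the roles exchanged: the conserved quantities are given, and the loss is unknown. Theorem 14 exploits the symmetry of the Jacobian of a gradient, as do Nota and Thomas (2020) in showing that a common policy update is not a gradient.

**Normalization functions.** Power normalization was proposed as a replacement for softmax by Mei et al. (2020). The functional equation in Theorem 12 is a form of the one that characterizes power means by homogeneity (Hardy et al., 1952, Chapter III).

## 3 Preliminaries and Problem Statement

Fix an alphabet $\Sigma$ of $m\ge2$ tokens, a length $\ell\ge1$, and one training sample with allowed set $Y\subset\Sigma^\ell$, where $2\le |Y|<m^\ell$. A *prefix* is a word of length less than $\ell$. We write $u\preceq v$ if the word $v$ starts with $u$, and $u\prec v$ if also $u\ne v$.

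**Definition 2 (Autoregressive softmax regression).** Each prefix $v$ has trainable logits $z_v\in\mathbb R^m$ and a next-token distribution $\pi_v=\operatorname{softmax}(z_v)$. A sequence $s\in\Sigma^\ell$ has probability $p_s=\prod_{va\preceq s}\pi_{v,a}$.

This is softmax regression on a one-hot encoding of the prefix, also called the tabular model. For $\ell=1$ it is the model of Zombori et al., because on a single input a gradient step on the weights is a rescaled gradient step on the logits. We put

$$
P=\sum_{s\in Y}p_s,\qquad q_s=p_s/P\quad(s\in Y).
$$

A *loss* is a $C^1$ function $\mathcal L$ of $p$ on the open simplex. It may depend on $Y$ in any way. It is *acceptable-dependent* if it is a function of $p_Y=(p_s)_{s\in Y}$. The gradient $\nabla_v\mathcal L$ with respect to $z_v$ has coordinate sum zero, so **we take each $z_v$ to have sum zero**. The space $\mathcal Z$ of such logits is mapped diffeomorphically onto the open simplex. Losses are therefore the same as $C^1$ functions on $\mathcal Z$.

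**Definition 3 (PRP and flow-PRP).** A loss is *PRP* if the update $z\mapsto z-\lambda\nabla\mathcal L(z)$ preserves $q$ for all $z$ and all $\lambda>0$. It is *flow-PRP* if the derivative of $q$ along $\dot z=-\nabla\mathcal L(z)$ vanishes at every $z$.

Differentiating at $\lambda=0$ shows that PRP implies flow-PRP. The theorem of Zombori et al. states that for $\ell=1$, every acceptable-dependent, permutation-invariant PRP loss equals $h(\mathcal L_{\rm Lib},|Y|)$, with $h$ of class $C^1$ in its first argument.

**The prefix tree.** A word is *live* if some allowed sequence starts with it, and *dead* otherwise. At a prefix $v$, the *live tokens* are $A_v=\{a: va\text{ is live}\}$, and the *dead tokens* are $D_v=\Sigma\setminus A_v$. Let $r$ be the longest common prefix of $Y$, so that $|A_r|\ge2$. For $s\in Y$, let $a(s)$ be the token that follows $r$ in $s$. Every prefix has exactly one of four types.

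| Type | Condition |
|---|---|
| passive | $v\prec r$, or $v$ is dead |
| first fork | $v=r$ |
| relay | $v\succ r$, with exactly one live token |
| late fork | $v\succ r$, with at least two live tokens |

Passive prefixes have no effect on $q$. For $\ell=1$, the first fork is the only prefix.

## 4 Ratio preservation for sequential outputs

### 4.1 All Loss Functions with the PRP Property

The characterization uses the following functions of the logits.

**Definition 4 (Margins, gaps and clocks).** Let $\bar z$ be the mean of $z_{r,a}$ over $a\in A_r$. The *margins* at the first fork are

$$
\eta_a=z_{r,a}-\bar z\quad(a\in A_r),\qquad \xi_c=z_{r,c}-\bar z\quad(c\in D_r).
$$

At a live prefix $v\neq r$, put $w_{v,c}=e^{-z_{v,c}}$ for $c\in D_v$. The *gaps* $\delta_v$ are the differences $w_{v,c}-w_{v,c_0}$, where $c_0\in D_v$ is fixed and $c$ ranges over the other dead tokens. There are no gaps if $|D_v|\le1$. If $A_v=\{a\}$, the *clock* of $v$ is

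$$
\tau_v=z_{v,a}+\int_0^{\min_c w_{v,c}}\prod_{c\in D_v}(w_{v,c}-x)\,dx .
$$

Let $z_{\rm pas}$ collect the passive logits, $\delta$ the gaps of all relays and late forks, and $\tau$ the clocks of all relays. For $s\in Y$, define a $0/1$ vector $b_s$ with the same index set as $(\eta,\tau)$. It has ones at the token $a(s)$ and at the relays $v\prec s$. Let $\Pi$ be the orthogonal projection onto $\{b_s-b_{s'}:s,s'\in Y\}^\perp$. This matrix depends only on $Y$.

**Theorem 5 (Characterization).** *Let $\mathcal L$ be a loss.*

*(a) $\mathcal L$ is flow-PRP if and only if, for some $C^1$ function $H$,*

$$
\mathcal L=H\big(z_{\rm pas},\ \xi,\ \delta,\ \Pi(\eta,\tau)\big).
$$

*(b) $\mathcal L$ is PRP if and only if $\mathcal L=H(z_{\rm pas},\xi)$ for some $C^1$ function $H$.*

*Proof sketch.* Flow-PRP means that $\mathcal L$ is constant along the vector fields $\nabla\log(p_s/p_{s'})$ for $s,s'\in Y$. It is then constant along their Lie brackets. Two brackets isolate $\nabla\pi_{v,a}$ for any live token at a late fork, so only the gaps survive there. At a relay, $\nabla\log\pi_{v,a}$ advances the clock at unit speed. The remaining constraints thus become invariance under translation by $b_s-b_{s'}$. Part (b) follows by letting the learning rate tend to infinity. Appendix A has the full proof.

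Restricting to acceptable-dependent losses restores uniqueness.

**Theorem 6 (Acceptable-dependent losses).** *Let $m\ge3$. An acceptable-dependent loss is flow-PRP if and only if it is PRP. With $h$ ranging over $C^1$ functions, these losses are exactly:*

1. *$h(\mathcal L_{\rm Lib}(\pi_\emptyset,A))$, if $Y$ consists of all sequences whose first token lies in a set $A$ with $|A|\ge2$;*
2. *$h(P)$, if $Y$ consists of all sequences with a given prefix;*
3. *the constants, for every other $Y$.*

For $\ell=1$, the assumption $2\le|Y|<m$ forces $m\ge3$ and case 1. This recovers the theorem of Zombori et al., since permutation invariance makes $h$ depend on $Y$ only through $|Y|$. For $\ell\ge2$ and $m\geq3$, the sequence-level loss $\mathcal L_{\rm Lib}(p,Y)$ has none of the three forms. It is therefore not flow-PRP for any of our label sets.

### 4.2 The Ceiling and the Tree-Libra-loss

We next ask how well a ratio-preserving loss can fit the sample.

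**Definition 7 (Ceiling).** For $s\in Y$, let $f_s$ be the product of $\pi_{v,a}$ over those $va\preceq s$ for which $v$ is a late fork. The *ceiling* is

$$
P^*(z)=\Big(\sum_{a\in A_r}\ \max_{s\in Y:\,a(s)=a}\frac{q_s}{f_s}\Big)^{-1}.
$$

**Definition 8 (Tree-Libra-loss).** For words $v\succ r$, define recursively

$$
R_v=\begin{cases}
1 & v\text{ is dead},\\
0 & v\in Y,\\
e^{-\tau_v}+R_{va} & v\text{ is a relay with live token }a,\\
\prod_{a\in A_v}R_{va} & v\text{ is a late fork}.
\end{cases}
$$

The *Tree-Libra-loss* is

$$
\mathcal L_{\rm Tree}=\frac{\sum_{a\in\Sigma}\pi_{r,a}R_{ra}}{\big(\prod_{a\in A_r}\pi_{r,a}\big)^{1/|A_r|}}+\sum_{v\prec r}e^{-\tau_v}.
$$

It is computed in one pass over the live prefixes. For $\ell=1$ it equals $\exp(\mathcal L_{\rm Lib})$.

**Theorem 9 (Exact ceiling).**

*(a) Along every gradient-flow trajectory of a flow-PRP loss, $P^*$ is constant and $P\le P^*$.*

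*(b) The Tree-Libra-loss is flow-PRP. From every initialization $z(0)$, its gradient flow exists for all $t\geq0$ and satisfies $P(t)\to P^*(z(0))$.*

A single loss is thus optimal for all initializations at once. Call a prefix *full* if all its completions are allowed.

**Corollary 10.** *The following are equivalent.*

1. *Every late fork is full.*
2. *For some loss, every gradient-flow trajectory converges to its initial distribution conditioned on $Y$.*
3. *Some flow-PRP loss drives $P$ to $1$ from a set of initializations of positive measure.*

**Example 11 (Example 1 continued).** The set $\{00,11\}$ has no late fork, so $P^*=1$. For $\{00,01,11\}$, the prefix $0$ is a late fork. At the uniform distribution, $q_s=1/3$, $f_{00}=f_{01}=1/3$ and $f_{11}=1$, which gives $P^*=3/4$. For a longer example, let $Y=A^\ell$ with $2\le|A|<m$, so that the sample forbids certain tokens. At the uniform distribution, $P^*=(|A|/m)^{\ell-1}$.

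## 5 Beyond softmax regression and gradient descent

In this section, flow-PRP means that the derivative of $q$ along the stated dynamics vanishes at every parameter value.

### 5.1 Other Normalization Functions and Update Mechanisms

We begin with one layer. Let $M_\beta(x)=(\frac1k\sum_{i=1}^k x_i^\beta)^{1/\beta}$ be the power mean, with $M_0$ the geometric mean.

**Theorem 12 (One layer).** *Let $\ell=1$. Let $\varphi$ be a $C^1$ diffeomorphism from an open interval onto $(0,\infty)$, and let $\kappa>0$ be continuous on that interval. Consider*

$$
p_i=\frac{\varphi(z_i)}{\sum_j\varphi(z_j)},\qquad \dot z_i=-\kappa(z_i)\frac{\partial\mathcal L}{\partial z_i},
$$

*with no centring of $z$. A nonconstant acceptable-dependent flow-PRP loss exists if and only if $\kappa\,(\varphi'/\varphi)^2=C\varphi^{-\beta}$ for some $C>0$ and $\beta\in\mathbb R$. In that case, the acceptable-dependent flow-PRP losses are exactly*

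$$
h\big(\log(1-P)-\log M_\beta(p_Y)\big),\qquad h\in C^1 .
$$

The factor $\kappa$ covers continuous-time mirror descent with a separable potential. For $\kappa=1$, the only admissible functions are exponentials, where $\beta=0$, and multiples of $|z-z_0|^{2/\beta}$ on a half-line. Softplus, for instance, is excluded. For $\varphi(z)=z^2$, the negative log likelihood itself is flow-PRP.

For sequences, no choice made separately at each prefix handles all label sets.

**Theorem 13 (Arbitrary prefixwise models).** *Let each prefix have its own parameters $\theta_v$, ranging over an open set, and let $\pi_v(\theta_v)$ be any smooth positive distribution. Train by $\dot\theta_v=-G_v(\theta_v)\nabla_v\mathcal L$, where $G_v$ is smooth, symmetric and positive definite. Let $\mathcal L$ be any $C^1$ flow-PRP function of the parameters. Then $\pi_v$ is constant during training at every late fork with no dead token. In particular, if $\ell\ge3$ and exactly one sequence is disallowed, then $p$ is constant during training.*

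Tuning the loss to one particular learning rate does not lift the ceiling either.

**Theorem 14 (Fixed learning rate).** *In the model of Definition 2, let $\Phi:\mathcal Z\to\mathcal Z$ be differentiable with symmetric Jacobian. An example is $\Phi(z)=z-\lambda\nabla\mathcal L(z)$ for a $C^2$ loss and a single $\lambda$. If $q\circ\Phi=q$, then $P^*\circ\Phi=P^*$. Hence no sequence of such updates takes $P$ above the initial ceiling.*

### 5.2 Shared Weights and Hidden Layers

**Theorem 15 (Shared weights).** *Let $\pi_v=\operatorname{softmax}(\Theta x_v)$, where the fixed feature vectors $x_v$ are pairwise linearly independent. Let $\mathcal L(\Theta)$ be $C^1$ and flow-PRP for gradient flow on $\Theta$. If $v$ is a late fork and no relay extends $v$, then $\pi_{v,a}$ is constant during training for every $a\in A_v$. Consequently, if such a $v$ has a dead token, $P$ stays bounded away from $1$. If there are no relays, $P$ never exceeds the initial ceiling.*

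The exponentially small bound in Example 11 therefore holds even with two-dimensional features. Finally, a trainable hidden layer rules out exact preservation already at length one.

**Proposition 16 (Hidden layers).** *Let $\ell=1$ and $z=Wh(\psi)+b$, with $W$, $b$ and $\psi$ trained by gradient flow. Suppose $h$ is $C^1$ with nonzero Jacobian near some $\psi$. Then every flow-PRP loss $\mathcal L(p)$ is constant.*

## 6 Conclusion

For autoregressive softmax regression, the prefix tree of the label set determines all ratio-preserving losses. Gradient flow can train the first fork and the relays, but it must leave the live probabilities at late forks unchanged. Several issues remain.

**Shared weights.** Theorem 15 gives only necessary conditions. We do not know whether its hypothesis on relays can be dropped.

**Other updates.** The ceiling concerns gradients that preserve ratios at every parameter value. It does not apply to losses built around one fixed initialization, or to updates with stop-gradient weights, which need not be gradients of any function.

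**Evaluation.** Like the theorem they extend, our results concern a single sample. We have not tested the Tree-Libra-loss on datasets. Under finite steps it preserves ratios only to first order in general, and Theorem 5(b) shows that no loss that trains a relay is exact at all learning rates.

## Appendix A. The Characterization Theorems

Let $X_{v,a}=\nabla\log\pi_{v,a}$. This vector field equals $\mathbf e_a-\pi_v$ in block $v$ and vanishes in all other blocks. Put $X_s=\nabla\log p_s=\sum_{va\preceq s}X_{v,a}$. We write $UF$ for the derivative of a function $F$ along a field $U$. Flow-PRP is the condition

$$
(X_s-X_{s'})\mathcal L=0\qquad\text{for all }s,s'\in Y. \tag{1}
$$

Let $\mathfrak g$ be the set of smooth fields $U$ with $U\mathcal L=0$. It is closed under sums and under multiplication by smooth functions. It is also closed under the bracket $[U,V]=DV\cdot U-DU\cdot V$, even though $\mathcal L$ is only $C^1$. Indeed, following $U,V,-U,-V$ for time $t$ each leaves $\mathcal L$ unchanged and takes $z$ to $z+t^2[U,V](z)+o(t^2)$.

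Given a late fork $v$ and distinct $a,b\in A_v$, we will repeatedly choose

$$
s,s',o\in Y\quad\text{with}\quad va\preceq s,\quad vb\preceq s',\quad v\not\preceq o. \tag{2}
$$

Such an $o$ exists because $v\succ r$ and $|A_r|\ge2$. We put $d=\mathbf e_a-\mathbf e_b$.

**Lemma 17 (Late forks).** *Let $\mathcal L$ be flow-PRP, let $v$ be a late fork, and let $a,b\in A_v$ be distinct. Then (i) $[X_{v,a},X_{v,b}]\in\mathfrak g$, and (ii) $X_{v,a}\in\mathfrak g$.*

*Proof.* Choose $s,s',o$ as in (2). Fields belonging to different prefixes commute, so $[X_s-X_{s'},X_s-X_o]$ can be computed block by block.

- The first field vanishes at every prefix that does not start with $v$.
- At prefixes $u$ with $v\prec u\prec s$, the two fields agree.
- At prefixes $u$ with $v\prec u\prec s'$, the second field vanishes.
- At all other $u\succ v$, both vanish.

Only block $v$ remains. It contributes $[X_{v,a}-X_{v,b},X_{v,a}]=[X_{v,a},X_{v,b}]$, which proves (i).

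For (ii), drop the index $v$. The Jacobian of softmax is $J=\operatorname{diag}(\pi)-\pi\pi^\top$, and $\nabla\pi_a=J\mathbf e_a=\pi_aX_a$. Put $F=\pi_a-\pi_b$. Since $DX_a=DX_b=-J$, we have $[X_a,X_b]=-Jd=-\nabla F$. Thus $\nabla F\in\mathfrak g$.

In block $v$, the field $X_s-X_{s'}$ is the constant $d$. Hence $\mathfrak g$ also contains $[X_s-X_{s'},\nabla F]=\nabla(\partial_dF)$, where

$$
\partial_dF=d^\top Jd=\pi_a+\pi_b-F^2. \tag{3}
$$

So $\nabla(\pi_a+\pi_b)=\nabla(\partial_dF)+2F\nabla F$ lies in $\mathfrak g$. Adding $\nabla F$ and dividing by $2\pi_a$ gives $X_a\in\mathfrak g$. ∎

**Lemma 18 (Gaps and clocks).** *Let $v\ne r$ be a live prefix.*

1. *$X_{v,a}\delta_v=0$ for all $a\in A_v$.*
2. *A $C^1$ function annihilated by all $X_{v,a}$, $a\in A_v$, is a $C^1$ function of $\delta_v$ and the other blocks.*
3. *If $A_v=\{a\}$, then $\tau_v$ has a locally Lipschitz gradient, and $(\tau_v,\delta_v)$ is a $C^1$ diffeomorphism from block $v$ onto $\mathbb R^{m-1}$. In these coordinates, $X_{v,a}=\partial/\partial\tau_v$.*

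*Proof.* Drop the index $v$ and let $Z=\sum_{c\in\Sigma}e^{z_c}$. For live $a$ and dead $c$, we have $X_aw_c=w_c\pi_c=1/Z$. This does not depend on $c$, which proves part 1.

If $D=\emptyset$, the fields $X_a-X_b$ span the block, and part 2 follows. Otherwise, use as coordinates $w\in(0,\infty)^D$ and the $|A|-1$ differences of the live logits from one of them. In these coordinates the fibres of $\delta$ are convex and have dimension $|A|$. The fields $X_a$, $a\in A$, are tangent to the fibres. They are also independent: if $\sum_{a\in A}\gamma_a(\mathbf e_a-\pi)=0$, a dead coordinate gives $\sum_a\gamma_a=0$, and then $\gamma=0$. The function is therefore constant on fibres. It is $C^1$ in $\delta$ because setting $w_{c_0}=1+\|\delta\|^2$, with equal live logits, gives a smooth section.

For part 3, $w$ is a global coordinate, and centring gives $e^{z_a}=\prod_cw_c$. Write $\tau=z_a+Q(w)$, where $Q(w)=\int_0^\infty\prod_c(w_c-x)_+\,dx$. Differentiation under the integral gives

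$$
\partial_cQ=\int_0^{\min w}\prod_{c'\ne c}(w_{c'}-x)\,dx, \tag{4}
$$

which is locally Lipschitz. The integrands in (4) sum to $-\frac{d}{dx}\prod_c(w_c-x)$, so $\sum_c\partial_cQ=\prod_cw_c=e^{z_a}$. Hence

$$
X_a\tau=(1-\pi_a)+e^{z_a}/Z=1 .
$$

Every value in $\mathbb R^{m-2}$ is taken by $\delta$, on a ray $\{w^0+x\mathbf 1:x>0\}$ with $\min w^0=0$. Along this ray, $\tau=\sum_c\log w_c+Q(w)$ increases from $-\infty$ to $+\infty$ with positive derivative. So $(\tau,\delta)$ is a bijection with invertible Jacobian. ∎

It is convenient to remove the part of $X_s$ common to all $s\in Y$. Let $U_s$ equal $\mathbf e_{a(s)}-\mathbf 1/m$ in block $r$, agree with $X_s$ in the blocks $v\succ r$, and vanish elsewhere. Then $U_s-U_{s'}=X_s-X_{s'}$. By Lemma 18, $U_s$ annihilates $z_{\rm pas}$ and $\delta$. For $c\in D_r$, $a\in A_r$ and relays $v$,

$$
U_s\xi_c=-\frac1{|A_r|},\qquad U_s\eta_a=\mathbb 1[a=a(s)]-\frac1{|A_r|},\qquad U_s\tau_v=\mathbb 1[v\prec s]. \tag{5}
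$$

**Proof of Theorem 5(a).** By (5), the field $X_s-X_{s'}$ fixes $(z_{\rm pas},\xi,\delta)$ and moves $(\eta,\tau)$ with constant velocity $b_s-b_{s'}$. So every function of the stated form satisfies (1).

Conversely, let $\mathcal L$ be flow-PRP. The pair $(\xi,\eta)$, with $\sum_a\eta_a=0$, is a linear coordinate system on block $r$. Apply Lemmas 17 and 18(2) at the late forks, and Lemma 18(3) at the relays. This gives $\mathcal L=H_0(z_{\rm pas},\xi,\delta,\eta,\tau)$, where $H_0$ is $C^1$ and its arguments range over a whole vector space. By (1), $H_0$ is invariant under translation of $(\eta,\tau)$ by the span of the $b_s-b_{s'}$. We may therefore replace $(\eta,\tau)$ by $\Pi(\eta,\tau)$. ∎

**Proof of Theorem 5(b).** The gradient of $H(z_{\rm pas},\xi)$ vanishes at relays and late forks, and its live coordinates at $r$ are equal. A step of any size thus preserves $q$.

Conversely, let $\mathcal L$ be PRP. Take $s,s'\in Y$ with $a(s)\ne a(s')$. The sets $S=\{u:r\prec u\prec s\}$ and $S'=\{u:r\prec u\prec s'\}$ are disjoint. Fix $z$, and put $g=\nabla\mathcal L(z)$ and $N_u(\lambda)=\sum_c\pi_{u,c}e^{-\lambda g_{u,c}}$. The update multiplies $\pi_{u,c}$ by $e^{-\lambda g_{u,c}}/N_u(\lambda)$. Since $p_s/p_{s'}$ is preserved,

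$$
\sum_{u\in S}\log N_u(\lambda)-\sum_{u\in S'}\log N_u(\lambda)
$$

is a constant multiple of $\lambda$. Let $I_u$ be the set of tokens that minimize $g_{u,c}$. As $\lambda\to\infty$,

$$
\log N_u(\lambda)=-\lambda\min_cg_{u,c}+\log\pi_u(I_u)+o(1).
$$

Comparing constant terms gives

$$
\prod_{u\in S}\pi_u(I_u)=\prod_{u\in S'}\pi_u(I_u). \tag{6}
$$

Fix any choice of nonempty sets $I_u$, not all equal to $\Sigma$. Then (6) is a nontrivial analytic equation in $z$, since varying a block with $I_u\ne\Sigma$ changes just one side. There are finitely many such choices. So on a dense set of $z$, all the minimizing sets equal $\Sigma$. There each $g_u$, $u\in S\cup S'$, has equal coordinates and is therefore zero. By continuity it is zero everywhere.

Every relay and late fork belongs to $S$ for some choice of $s,s'$. Thus $\mathcal L$ depends only on $z_{\rm pas}$ and $z_r$. By (1), the live coordinates of $\nabla_r\mathcal L$ are equal, so $\mathcal L$ does not depend on $\eta$. ∎

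**Proof of Theorem 6.** In case 1, $\pi_{\emptyset,a}=\sum_{s\succeq a}p_s$ for $a\in A$, and $\mathcal L_{\rm Lib}(\pi_\emptyset,A)=\log\sum_ce^{\xi_c}$. In case 2, $P$ depends only on passive logits. So the listed losses are acceptable-dependent, and they are PRP by Theorem 5(b).

Now let $\mathcal L=F(p_Y)$ be flow-PRP. The function $F$ is $C^1$, as one sees by spreading the mass $1-P$ uniformly over the disallowed sequences. Put $\omega_s=p_s\,\partial F/\partial p_s$ and $\Omega_v=\sum_{s\in Y,\,s\succeq v}\omega_s$. These are functions of $p_Y$, and $\Omega_v=0$ for dead $v$. The chain rule gives

$$
\nabla_v\mathcal L=\sum_{a\in A_v}\Omega_{va}X_{v,a}=\big(\Omega_{vc}-\pi_{v,c}\Omega_v\big)_{c\in\Sigma}. \tag{7}
$$

**Step 1: the gradient vanishes after the first fork.** At a late fork, $\nabla_v\mathcal L$ lies in the span of the $X_{v,a}$, $a\in A_v$. By Lemma 17 it is orthogonal to them, so it is zero.

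At a relay $v$ with live token $a$, choose $s,o\in Y$ with $v\preceq s$ and $v\not\preceq o$. Block $v$ contributes

$$
\Omega_v\|X_{v,a}\|^2=\Omega_v\Big((1-\pi_{v,a})^2+\sum_{c\in D_v}\pi_{v,c}^2\Big)
$$

to the identity $(X_s-X_o)\mathcal L=0$. Since $m\ge3$, we can change the sum of squares by redistributing probability among the dead tokens at $v$. This changes neither $p_Y$ nor the contribution of any other block. Hence $\Omega_v=0$, and $\nabla_v\mathcal L=0$.

**Step 2: the shape of $Y$.** By Step 1 and (7),

$$
\Omega_{vc}=\pi_{v,c}\Omega_v\qquad\text{for all live prefixes }v\succ r\text{ and all }c\in\Sigma. \tag{8}
$$

By (1), the live coordinates of $\nabla_r\mathcal L$ are equal. Summing them with (7) yields

$$
\Omega_{ra}=\Omega_r\Big(\pi_{r,a}+\frac{\pi_r(D_r)}{|A_r|}\Big)\qquad(a\in A_r). \tag{9}
$$

If $\Omega_r\equiv0$, then (8) and (9) make every $\omega_s$ vanish, so $\mathcal L$ is constant. Suppose a live word $ra$ has a disallowed completion. Applying (8) along it, up to the first dead word, gives $\Omega_{ra}\equiv0$. Then $\Omega_r\equiv0$ by (9). So for nonconstant $\mathcal L$, the set $Y$ consists of all completions of the words $ra$, $a\in A_r$.

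**Step 3: the remaining cases.** If $A_r=\Sigma$, then (8) and (9) give $\omega_s=\Omega_rq_s$. All partial derivatives of $F$ are then equal. Its domain is convex, so $\mathcal L=h(P)$.

Suppose $A_r\ne\Sigma$ and $r$ is nonempty. Multiply the live probabilities at $r$ by a number $\gamma\ne1$ close to $1$, and divide the live probability at one prefix $v\prec r$ by $\gamma$. Adjust the dead probabilities to restore normalization. This preserves $p_Y$, and hence every $\Omega_u$. By (9), $\Omega_{ra}-\Omega_{rb}$ equals both $\Omega_r(\pi_{r,a}-\pi_{r,b})$ and $\gamma$ times that number. So $\Omega_r$ vanishes on a dense set, and $\mathcal L$ is constant.

Finally, suppose $r$ is empty, so that $A_r\neq\Sigma$. By (7), Step 1 and (1), $\mathcal L=H(\xi)$. At points with $\eta=0$ and the other blocks fixed, $p_Y$ depends on $\xi$ only through $\sum_ce^{\xi_c}$. Thus $H(\xi)=h(\log\sum_ce^{\xi_c})$. In both nonconstant cases, restricting to equal coordinates shows that $h$ is $C^1$. ∎

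## Appendix B. Theorems on the Ceiling and the Tree-Libra-loss

Let $\sigma$ be the probability of generating $r$. For $s\in Y$, let $\rho_s$ be the product of the probabilities of its tokens at relays. Put $\bar\rho_a=\max\{\rho_s:s\in Y,\ a(s)=a\}$. Then $p_s=\sigma\,\pi_{r,a(s)}\,\rho_sf_s$. Substituting in Definition 7 gives

$$
P=P^*\cdot\sigma\sum_{a\in A_r}\pi_{r,a}\bar\rho_a\ \le\ P^*. \tag{10}
$$

**Proof of Theorem 9(a).** For a live token at a late fork, Lemma 17 gives $\frac{d}{dt}\log\pi_{v,a}=-X_{v,a}\mathcal L=0$. So each $f_s$ is constant, as is each $q_s$. Hence $P^*$ is constant, and (10) gives the bound. ∎

**Proof of Theorem 9(b).** Write $\mathcal L=\mathcal L_{\rm Tree}$ as

$$
\mathcal L=E+\sum_{a\in A_r}e^{\eta_a}R_{ra}+\sum_{v\prec r}e^{-\tau_v},\qquad E=\sum_{c\in D_r}e^{\xi_c}. \tag{11}
$$

**Step 1: ratios are preserved.** For live $v\succ r$ and $s\in Y$, we claim that $U_sR_v=-\mathbb 1[v\preceq s]R_v$. This follows by induction from the longest words. It is trivial for $v\in Y$. At a relay it follows from (5). At a late fork $v\prec s$, exactly one factor $R_{va}$ has $va\preceq s$, and at any other late fork none does.

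By (5), $U_s$ therefore multiplies both $E$ and each $e^{\eta_a}R_{ra}$ by $-1/|A_r|$. It annihilates the last sum in (11). So $U_s\mathcal L$ does not depend on $s$, which is (1).

**Step 2: the loss tends to zero.** The gradient is locally Lipschitz and $\mathcal L\ge0$. Since $\int_0^t\|\dot z\|^2\le\mathcal L(z(0))$, the trajectory is bounded on bounded time intervals and exists for all $t\geq0$.

Let $\mathcal V$ be the set of prefixes with exactly one live token. The loss depends on a block $v\in\mathcal V$ only through $\tau_v$. Put $\alpha_v=-\partial\mathcal L/\partial\tau_v$. When expanded, $\mathcal L-E$ is a sum of terms, each a positive function of $\eta$ times a nonempty product of factors $e^{-\tau_v}$. Hence $\alpha_v\ge0$ and $\mathcal L-E\le\sum_{v\in\mathcal V}\alpha_v$. Moreover, if $a$ is the live token at $v$,

$$
\alpha_v=-X_{v,a}\mathcal L\le\sqrt2\,\|\nabla_v\mathcal L\|,\qquad E=\sum_{c\in D_r}(\nabla_r\mathcal L)_c\le\sqrt m\,\|\nabla_r\mathcal L\|.
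$$

By Cauchy–Schwarz, $\dot{\mathcal L}=-\|\nabla\mathcal L\|^2\le-\mathcal L^2/(2|\mathcal V|+m)$. Thus $\mathcal L\to0$.

**Step 3: a diverging clock forces probability one.** Let $v\in\mathcal V$ have live token $a$. Then $\dot z_v=\alpha_v\nabla\tau_v$. So $\tau_v$ is nondecreasing, and $\frac d{dt}\log\pi_{v,a}=\alpha_v\ge0$. For distinct dead tokens $c,c'$, formula (4) gives

$$
\frac d{dt}(z_{v,c}-z_{v,c'})=\alpha_v\,(w_{v,c}-w_{v,c'})\int_0^{\min w_v}x\prod_{j\in D_v\setminus\{c,c'\}}(w_{v,j}-x)\,dx .
$$

The factor $w_{v,c}-w_{v,c'}$ has the opposite sign to $z_{v,c}-z_{v,c'}$, so differences of dead logits stay bounded. If $\pi_{v,a}$ did not tend to $1$, then $z_v$ would stay bounded, and so would $\tau_v$. Hence $\tau_v\to\infty$ implies $\pi_{v,a}\to1$.

**Step 4: the limit.** The quantities $p_s/p_{s'}$ and $f_s$ are constant, and $\rho_s(t)\in[\rho_s(0),1]$ by Step 3. So the ratios of live probabilities at $r$ are bounded, and hence $\eta$ is bounded. By Step 2 and (11), we obtain $E\to0$, $R_{ra}\to0$ for all $a\in A_r$, and $\tau_v\to\infty$ for all $v\prec r$. It follows that $\pi_r(D_r)\le E\to0$ and $\sigma\to1$.

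Each $R_v$ has a finite limit, because the clocks are nondecreasing. If this limit is zero at a relay, then its clock diverges and the limit is zero at its live child. If it is zero at a late fork, then it is zero at some live child. Descending from $ra$, we find an allowed sequence all of whose relay clocks diverge. By Step 3, $\bar\rho_a\to1$. Now (10) and part (a) give $P\to P^*(z(0))$. ∎

**Proof of Corollary 10.** By (10),

$$
P^*=\frac{\sum_{a\in A_r}\pi_{r,a}\sum_{s:\,a(s)=a}\rho_sf_s}{\sum_{a\in A_r}\pi_{r,a}\bar\rho_a}.
$$

The sum $\sum_{s:\,a(s)=a}f_s$ is the probability of an allowed completion of $ra$ when every relay is forced to choose its live token. So $P^*=1$ exactly when all these sums equal $1$ and $\rho_s=\bar\rho_{a(s)}$ for all $s\in Y$.

The first condition says that no late fork has a dead token. The second holds identically if no relay extends a late fork, since allowed sequences with the same $a(s)$ then have the same relays. Otherwise two such sequences have different sets of relays, and the second condition holds only on a null set. Therefore $P^*\equiv1$ if every late fork is full, and $P^*<1$ almost everywhere if not.

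Theorem 9 now gives $1\Rightarrow2$ and $3\Rightarrow1$. Under 2, restarting a trajectory at time $t$ shows that its limit is both $q(z(0))$ and $q(z(t))$. So the loss is flow-PRP, and 3 follows. ∎

## Appendix C. Theorems on Other Models and Updates

**Proof of Theorem 12.** Use the coordinates $u_i=\log\varphi(z_i)\in\mathbb R$. Then $p=\operatorname{softmax}(u)$ and $\dot u_i=-\mu(u_i)\partial_i\mathcal L$. Here $\partial_i=\partial/\partial u_i$, and $\mu$ is the positive continuous function with $\mu(\log\varphi)=\kappa(\varphi'/\varphi)^2$. Flow-PRP becomes

$$
\mu(u_i)\,\partial_i\mathcal L=\mu(u_j)\,\partial_j\mathcal L\qquad(i,j\in Y). \tag{12}
$$

Let $\mathcal L$ be nonconstant, acceptable-dependent and flow-PRP. Varying $u_Y$ alone produces every value of $p_Y$. So for some $i\in Y$, we have $\partial_i\mathcal L\ne0$ on a nonempty open set. Take $j\in Y\setminus\{i\}$. The derivatives of $\mathcal L$ are invariant under $u\mapsto u+x\mathbf 1$. By (12), on this open set $\mu(u_i+x)/\mu(u_j+x)$ does not depend on $x$.

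The numbers $y$ for which $\mu(x+y)/\mu(x)$ does not depend on $x$ form an additive group. This group contains an interval, so it is $\mathbb R$. Thus $\log\mu-\log\mu(0)$ is additive and continuous, and $\mu(u)=Ce^{-\beta u}$.

Now assume that $\mu$ has this form. Put $y_i=e^{\beta u_i}/\beta$, or $y_i=u_i$ if $\beta=0$. Condition (12) says that the derivatives $\partial\mathcal L/\partial y_i$, $i\in Y$, are equal. As these variables range over a convex set, this means that $\mathcal L$ depends on $u_Y$ only through $M_\beta(e^{u_Y})$. Since

$$
\frac{M_\beta(p_Y)}{1-P}=\frac{M_\beta(e^{u_Y})}{\sum_{j\notin Y}e^{u_j}},
$$

every loss of the stated form is flow-PRP. Conversely, an acceptable-dependent loss is determined by its restriction to a slice on which the disallowed coordinates are fixed with $\sum_{j\notin Y}e^{u_j}=1$. If it is flow-PRP, it has the stated form on this slice, and hence everywhere. Taking all allowed $u_i$ equal shows that $h$ is $C^1$. ∎

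**Proof of Theorem 13.** Put $X_{v,a}=G_v\nabla_v\log\pi_{v,a}$. Then $\frac d{dt}\log\pi_{v,a}=-X_{v,a}\mathcal L$, so flow-PRP is again (1). The proof of Lemma 17(i) uses only that each field involves a single block, so it still applies.

Fix a late fork with no dead token and drop its index. Use the inner product $\langle U,V\rangle=U^\top G^{-1}V$, so that $X_b\pi_a=\pi_a\langle X_a,X_b\rangle$. From $\sum_a\pi_a=1$ we get $\sum_a\pi_aX_a=0$. Taking the bracket with $X_b$ gives

$$
\sum_a\pi_a\langle X_a,X_b\rangle X_a+\sum_a\pi_a[X_b,X_a]=0 .
$$

Apply this to $\mathcal L$, and put $g_a=X_a\mathcal L$ and $V=\sum_a\pi_ag_aX_a$. The bracket terms vanish, so $\langle V,X_b\rangle=0$ for all $b$. As $V$ lies in the span of the $X_b$, it is zero. Hence $0=V\mathcal L=\sum_a\pi_ag_a^2$. So every $g_a$ vanishes, and $\pi$ is constant.

Now let $\ell\ge3$, and let $s^*$ be the only disallowed sequence. Then $r$ is empty. For each token $a$, choose a sequence $s^a$ that starts with $a$ and whose second token differs from that of $s^*$. All its nonempty proper prefixes are late forks with no dead token. So $p_{s^a}/\pi_{\emptyset,a}$ is constant. Ratio preservation then fixes $\pi_\emptyset$, and hence each $p_{s^a}$. This fixes every allowed probability, and therefore $p$. ∎

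**Proof of Theorem 14.** Call $F$ *conserved* if $F\circ\Phi=F$. Write $z'=\Phi(z)$. For smooth conserved $F$, symmetry of $D\Phi$ gives $\nabla F(z)=D\Phi(z)\nabla F(z')$. So any two such functions satisfy

$$
\langle\nabla F(z'),\nabla G(z)\rangle=\langle\nabla F(z),\nabla G(z')\rangle. \tag{13}
$$

At a late fork $v$, choose $s,s',o$ as in (2). Take $F=\log(p_s/p_{s'})$ and $G=\log(p_s/p_o)$. As in Lemma 17, in each block other than $v$ the two gradient fields agree or one of them vanishes. These blocks cancel in (13), leaving

$$
\langle d,\mathbf e_a-\pi_v(z)\rangle=\langle d,\mathbf e_a-\pi_v(z')\rangle .
$$

So $\pi_{v,a}-\pi_{v,b}$ is conserved. Apply (13) again, with this function as $G$ and the same $F$. It shows that $\partial_dG$ is conserved. By (3), so is $\pi_{v,a}+\pi_{v,b}$, and hence so is $\pi_{v,a}$. Thus every $f_s$ is conserved, and so is $P^*$. The last claim follows from (10). ∎

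**Proof of Theorem 15.** Here $X_{u,c}=(\mathbf e_c-\pi_u)x_u^\top$. We prove $X_{v,a}\mathcal L=0$ for the late forks in the statement, by induction from the longest. Choose $b,s,s',o$ as in (2). Every live prefix $u\succ v$ is covered by the induction hypothesis. So (1) for $s,s'$ says that the constant field $dx_v^\top$ annihilates $\mathcal L$. Both $\mathcal L$ and its gradient are therefore unchanged along the lines $\Theta+\lambda dx_v^\top$.

Fix $\Theta$. Put $z_u=\Theta x_u$, $g_u=\nabla\mathcal L(\Theta)x_u$ and $\gamma_u=\langle x_u,x_v\rangle$. Define the entire functions

$$
Z_u(\lambda)=\sum_ce^{z_{u,c}+\lambda\gamma_ud_c},\qquad N_u(\lambda)=\sum_cg_{u,c}\,e^{z_{u,c}+\lambda\gamma_ud_c}.
$$

Along the line, (1) for $s,o$ says that

$$
\sum_{u\prec s}\frac{N_u(\lambda)}{Z_u(\lambda)}-\sum_{u\prec o}\frac{N_u(\lambda)}{Z_u(\lambda)} \tag{14}
$$

is constant for real $\lambda$. It is thus constant as a meromorphic function. The prefix $v$ occurs only in the first sum.

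With $\zeta=e^{\lambda\gamma_v}$, where $\gamma_v>0$, we have

$$
\zeta Z_v=e^{z_{v,a}}\zeta^2+\Big(\sum_{c\ne a,b}e^{z_{v,c}}\Big)\zeta+e^{z_{v,b}}.
$$

For a dense set of $z_v$, this quadratic has two distinct nonzero roots. Fix such a $z_v$, and write the roots as $e^{\lambda_1\gamma_v}$ and $e^{\lambda_2\gamma_v}$. On the affine space $\{\Theta:\Theta x_v=z_v\}$, each $z_u$ with $u\ne v$ ranges over all of $\mathbb R^m$, by pairwise independence. So $Z_u(\lambda_j)$ is a nonzero analytic function on that space. Hence, for a dense set of $\Theta$, no $Z_u$ with $u\ne v$ vanishes at $\lambda_1$ or $\lambda_2$.

For such $\Theta$, constancy of (14) forces $N_v(\lambda_1)=N_v(\lambda_2)=0$. Since $\zeta N_v$ is a polynomial in $\zeta$ of degree at most two, it is a multiple of $\zeta Z_v$. Comparing the coefficients of $\zeta^2$ gives $N_v=g_{v,a}Z_v$. At $\lambda=0$ this reads $\langle g_v,\pi_v\rangle=g_{v,a}$, that is, $X_{v,a}\mathcal L=0$. Continuity extends this to all $\Theta$, completing the induction.

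For the consequences, note that the prefix $v$ has probability at least $P\sum_{s\in Y,\,s\succeq v}q_s$. Hence

$$
1-P\ \ge\ P\,\pi_v(D_v)\sum_{s\in Y,\,s\succeq v}q_s .
$$

The coefficient of $P$ is constant during training, and it is positive if $D_v\neq\emptyset$. If there are no relays, every $f_s$ is constant, and (10) applies. ∎

**Proof of Proposition 16.** Fix $\psi$ at which $J=Dh(\psi)\ne0$, and let $g=\nabla_z\mathcal L$. Gradient flow gives

$$
\dot z=-(1+\|h\|^2)\,g-WJJ^\top W^\top g .
$$

By adjusting $b$, we can combine any $z$ with any $W$. Fix $z$ and distinct $i,j\in Y$. Flow-PRP requires $\dot z_i=\dot z_j$. Taking $W=0$ gives $g_i=g_j$. Next take $W=yn^\top$ with $J^\top n\ne0$. This gives $(y_i-y_j)\langle y,g\rangle=0$ for all $y\in\mathbb R^m$, so $g=0$. ∎
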